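\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Fair division of dense independence structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that indivisible goods are to be divided among $n$ agents, and that the feasible bundles form a family closed under taking subsets. If a random bundle of density $1/n$ is very likely to be feasible, then a feasible partition exists. Must one of the feasible partitions be fair?

We prove that it must. If the random bundle is infeasible with probability at most $n^{-12n^4}$, then, for arbitrary monotone valuations, some feasible partition of all the goods is envy-free up to one good (EF1). The bound does not depend on the number of goods. For two agents it suffices that more than three quarters of all bundles are feasible, and this constant is best possible.

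We also give local versions for hypergraphs. For fixed $n$ and arbitrary additive valuations, every $k$-uniform hypergraph of maximum vertex degree at most $c(k/\ln k)^{1-1/n}n^k/k$, where $c=c(n)>0$, has a proper $n$-coloring that is EF1. Up to the constant, this is the vertex degree for which the theorems of Radhakrishnan--Srinivasan and Cherkashin--Kozik give a proper coloring with no fairness requirement.
\end{abstract}
\maketitle

\section{Introduction}

Envy cannot always be avoided when goods are indivisible, and the usual substitute is envy-freeness up to one good (EF1) \cite{Budish,Lipton}. If all bundles are allowed, then an EF1 allocation exists for arbitrary monotone valuations \cite{Lipton}. Once some bundles are forbidden, every feasible allocation may be unfair; see the survey \cite{Suk}.

Anholcer, Bartkowiak, Bosek, and Grytczuk \cite{ABBG} study this problem for general independence structures, where one assumes only that subsets of feasible bundles are feasible. They ask which classes of structures admit EF1 partitions for a common additive valuation. For hereditary classes with this property, they obtain an epistemic relaxation of EF1 when the additive valuations differ. Their last problem asks which hypergraphs with property B have EF1 bipartitions.

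The known positive results use the particular form of the constraint. For matroids, B\'erczi, Liu, Reis, and Tarnawski \cite{BLRT} settled the case of a common additive valuation. Cookson and Shah \cite{CS} treated distinct additive valuations in several classes of matroids, and Shah and Verma \cite{SV} characterized the matroids that work for two agents with Boolean valuations. For bundles of equal size, Cookson, de Raaij, Dupr\'e la Tour, and Shah \cite{CRDS} obtained EF1 for monotone valuations, provided that the valuations are identical or the number of agents is a prime power. For conflict graphs \cite{HH} of maximum degree $\Delta$, Haviv \cite{Haviv} showed that $3\Delta-1$ agents with a common additive valuation suffice.

The theory of property B starts from a criterion that needs no structure. As Erd\H os \cite{Erdos} observed, a hypergraph is $n$-colorable if a random color class is unlikely to contain an edge. Erd\H os and Lov\'asz \cite{EL} found a local version, which was improved by Radhakrishnan and Srinivasan \cite{RS} and by Cherkashin and Kozik \cite{CK}. Fairness has entered this theory through equitable colorings, which are the EF1 partitions for the valuation that counts goods \cite{AS,DHLP,Shab}.

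We ask whether the criterion of Erd\H os already forces a fair partition. Theorem \ref{T1} shows that it does, for every number of agents and arbitrary monotone valuations, at the cost of a constant depending only on the number of agents. The conclusion is ordinary EF1, so no epistemic relaxation is needed. Theorem \ref{T2} determines the best constant for two agents. Theorems \ref{T3} and \ref{T4} treat uniform hypergraphs of bounded degree for a fixed number of agents, with monotone and additive valuations, respectively.

\section{The setting and the results}

Let $E$ be a finite set of goods and let $[n]=\{1,\ldots,n\}$, with $n\geqslant2$, be the set of agents. Agent $i$ has a valuation $v_i\colon2^E\to\mathbb R_{\geqslant0}$. It is \emph{monotone} if $v_i(X)\leqslant v_i(Y)$ for $X\subseteq Y$, and \emph{additive} if $v_i(X)=\sum_{g\in X}v_i(g)$. A partition $(Y_1,\ldots,Y_n)$ of $E$, with empty parts allowed, is \emph{EF1} if for all $i,j$ with $Y_j\neq\emptyset$ there is $g\in Y_j$ such that $v_i(Y_i)\geqslant v_i(Y_j\setminus\{g\})$. It is \emph{EF1 for chores} if for all $i,j$ with $Y_i\neq\emptyset$ there is $g\in Y_i$ such that $v_i(Y_i\setminus\{g\})\leqslant v_i(Y_j)$.

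An \emph{independence structure} is a pair $M=(E,\mathcal I)$ in which $\mathcal I\subseteq2^E$ is a nonempty \emph{down-set}, that is, a family closed under taking subsets. Members of $\mathcal I$ are \emph{independent}, and the other sets are \emph{dependent}. Let $\mu$ be the law of the random set that contains each good independently with probability $1/n$, and put
\[
\delta_n(M)=\mu(2^E\setminus\mathcal I).
\]
If $\delta_n(M)<1/n$, then the union bound gives a partition of $E$ into $n$ independent sets.

\begin{problem}\label{P1}
Is there, for every $n$, a constant $c>0$ such that $\delta_n(M)\leqslant c$ guarantees an EF1 partition into $n$ independent sets?
\end{problem}

The union bound does not answer this. Even for two agents who count goods, a random partition is EF1 with probability only $\Theta(|E|^{-1/2})$, so the infeasible partitions may far outnumber the fair ones. Nevertheless, the answer is positive.

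\begin{theorem}\label{T1}
Let $M$ be an independence structure with $\delta_n(M)\leqslant c_n:=n^{-12n^4}$. Then, for arbitrary monotone valuations $v_1,\ldots,v_n$, there is an EF1 partition of $E$ into $n$ independent sets.
\end{theorem}

The density $1/n$ cannot be replaced by a smaller one, as large uniform matroids of rank $\lceil|E|/n\rceil-1$ show. Since $\delta_n$ is subadditive under intersection of structures, the theorem allows unrelated constraints to be combined.

\begin{corollary}\label{C1}
For arbitrary monotone valuations, each of the following requirements can be met by an EF1 partition $(Y_1,\ldots,Y_n)$.
\begin{enumerate}
\item No part contains an edge of a given hypergraph whose edges $f$ satisfy $\sum_fn^{-|f|}\leqslant c_n$.
\item Each $Y_i$ is independent in $M_i$, for given structures with $\sum_i\delta_n(M_i)\leqslant c_n$.
\item For given nonnegative additive weights $w_1,\ldots,w_r$, and for all $j$ and $s$,
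\[
w_s(Y_j)\leqslant w_s(E)/n+\|w_s\|_2\sqrt{\tfrac12\ln(r/c_n)}.
\]
\end{enumerate}
\end{corollary}

All three statements follow from the union bound, together with Hoeffding's inequality for the last one. For two agents we can find the best constant in Problem \ref{P1}.

\begin{theorem}\label{T2}
If $\delta_2(M)<1/4$, then any two monotone valuations admit an EF1 partition of $E$ into two independent sets. On the other hand, for all $n\geqslant2$ and $\varepsilon>0$ there is a structure with $\delta_n(M)<1/(2n)+\varepsilon$ that has no EF1 partition into $n$ independent sets for some common additive valuation.
\end{theorem}

Now let $H$ be a $k$-uniform hypergraph on $E$, with $k\geqslant2$, and call a set independent if it contains no edge. Let $\Delta$ be the largest number of edges through one vertex. The next two results do not restrict the total number of edges.

\begin{theorem}\label{T3}
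For every $n$ there is $C$ such that if $\Delta\leqslant n^k\exp(-Ck^{2/3})$, then, for arbitrary monotone valuations, $H$ has an EF1 partition into $n$ independent sets.
\end{theorem}

The existence statements of Theorems \ref{T1}--\ref{T3} hold for chores as well, and we prove both versions together. For additive valuations of goods, a much larger degree is allowed.

\begin{theorem}\label{T4}
For every $n$ there is $c>0$ such that if
\[
\Delta\leqslant c\Bigl(\frac{k}{\ln k}\Bigr)^{1-1/n}\frac{n^k}{k},
\]
then, for arbitrary additive valuations, $H$ has an EF1 partition into $n$ independent sets.
\end{theorem}

The theorems of \cite{CK,RS} give a proper coloring when each edge meets at most a constant times $(k/\ln k)^{1-1/n}n^k$ others. Thus, in terms of vertex degrees, fairness costs only a constant factor in those theorems. For fixed $n$ there are $k$-uniform hypergraphs with $O(k^2n^k)$ edges and no proper $n$-coloring (see \cite{RC}), so Theorem \ref{T4} is best possible up to a power of $k$.

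For the counting valuation, Theorem \ref{T4} gives an equitable $n$-coloring. Shabanov \cite{Shab} reached this degree for $n=2$, assuming that $H$ is simple or has many vertices. Akhmejanova and Shabanov \cite{AS} proved the analogous bound on the total number of edges.

\section{Proof of Theorem \ref{T1}}

A \emph{core} is a tuple $(A_1,\ldots,A_n)$ of disjoint sets of goods, and its \emph{reserve} is $R=E\setminus\bigcup_jA_j$. A \emph{completion} is a partition $(Y_1,\ldots,Y_n)$ of $E$ with $A_j\subseteq Y_j$ for all $j$. The core is \emph{safe} if every set $A_j\cup R$ is independent. All completions of a safe core consist of independent sets.

We first show that a core has a fair completion if its parts are of sufficiently low value. We then find such a core by trimming a random partition, and use entropy to show that the result is safe.

\begin{lemma}\label{Lcomp}
Let the valuations be monotone, let $(A_1,\ldots,A_n)$ be a core, and put $a_i=\max_jv_i(A_j)$. Suppose that one of the following holds.
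\begin{itemize}
\item[(a)] Some completion $(X_1,\ldots,X_n)$ satisfies $v_i(X_j)\geqslant a_i$ for all $i,j$.
\item[(b)] The valuations are additive, and $na_i\leqslant v_i(E\setminus T)$ for all $i$ and all $T$ with $|T|\leqslant n$.
\end{itemize}
Then some completion is EF1 after a reordering of its parts. Under \textup{(a)}, the same is true for chores.
\end{lemma}

\begin{proof}
We run the envy-cycle procedure of \cite{Lipton}, starting from the bundles $Y_j=A_j$, assigned arbitrarily. In each step, pass bundles along envy cycles until no such cycle remains, and then add one unallocated good to a bundle that nobody envies. The value $u_i$ of the bundle held by agent $i$ never decreases. Hence, if $g$ is the last good added to $Y_j$, then at the end $v_i(Y_j\setminus\{g\})\leqslant u_i$ for every $i$. A bundle that receives nothing remains equal to $A_j$. It therefore suffices to show that $u_i\geqslant a_i$ at the end.

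Under (a), add to $Y_j$ only goods of $X_j$ for as long as possible. This phase ends when an unenvied bundle $Y_j$ equals $X_j$, or when $Y_j=X_j$ for all $j$. In both cases $u_i\geqslant a_i$ for every $i$.

Under (b), let $T$ consist of the last good added to each bundle that received one. If $u_i<a_i$ at the end, then $v_i(Y_j\setminus T)\leqslant a_i$ for every $j$, with strict inequality for the bundle of agent $i$. Summing over $j$ contradicts (b).

For chores, assume (a) and start with the bundles $Y_j=A_j$, held by nobody. While some agent $i$ holds nothing, she takes a bundle of least $v_i$-value, preferring an unheld one in case of a tie. If this bundle $Y_j$ was held, she evicts its holder and adds to it one element of $X_j\setminus Y_j$. Such an element exists, because some bundle has never been held, and so $v_i(Y_j)<a_i\leqslant v_i(X_j)$. Every step uses a new bundle or a new chore, so the process stops. Each agent chose a cheapest bundle and added at most one chore, and the other bundles have only grown since. Thus the partial allocation is EF1 for chores.

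We finish as in \cite{BSV}. Let each agent point to the holder of a bundle that is cheapest for her, and pass bundles along a cycle, possibly a loop. Then give the next chore to an agent on this cycle. Both operations preserve EF1 for chores.
\end{proof}

For a random set $Z$, write $D(Z)=\sum_S\PP(Z=S)\ln(\PP(Z=S)/\mu(S))$ for its relative entropy with respect to $\mu$. The next lemma uses a sequential coupling in the manner of Marton \cite{Marton}. Its bound is independent of $|E|$, although each part is charged with the entire reserve.

\begin{lemma}\label{Ltrim}
Let $\mathcal D\subseteq2^E$ be a nonempty down-set and let $L=\ln(1/\mu(\mathcal D))$. A uniformly random partition $(X_1,\ldots,X_n)$ of $E$ can be coupled with a random core so that, for every $j$,
\[
A_j\subseteq X_j,\qquad A_j\in\mathcal D,\qquad D(A_j\cup R)\leqslant2n(n-1)L.
\]
\end{lemma}

\begin{proof}
List the goods as $g_1,g_2,\ldots$, and let $A$ have the law $\nu=\mu(\,\cdot\mid\mathcal D)$. For $P\in\mathcal D$ with $P\subseteq\{g_1,\ldots,g_{s-1}\}$, put
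\[
q_s(P)=\PP\bigl(g_s\in A\mid A\cap\{g_1,\ldots,g_{s-1}\}=P\bigr).
\]
Any set of later goods that extends $P\cup\{g_s\}$ to a member of $\mathcal D$ also extends $P$ to one. Hence $q_s(P)\leqslant1/n$.

We place the goods in order. Before step $s$, define $\eta_{sj}\in[0,1]$ by $q_s(A_j)=(1-\eta_{sj})/n$, where $A_j$ is the set built so far. Choose $j\in[n]$ uniformly and put $g_s$ into $X_j$. With probability $1-\eta_{sj}$ put it also into $A_j$, and otherwise put it into $R$. Given the whole history, $g_s$ enters $A_j$ with probability $q_s(A_j)$. Thus the final set $A_j$ has the law $\nu$, and in particular it belongs to $\mathcal D$.

Let $\kl(a)$ be the relative entropy of a Bernoulli variable of mean $a$ with respect to one of mean $1/n$. This function is convex and satisfies the standard bounds
\[
\kl(a)\leqslant\frac{(na-1)^2}{n-1}\quad(0\leqslant a\leqslant1),\qquad
\kl(a)\geqslant\frac{(na-1)^2}{2n}\quad(0\leqslant a\leqslant1/n).
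\]
By the chain rule, for every $j$,
\[
L=D(A_j)=\sum_s\EE\,\kl\Bigl(\frac{1-\eta_{sj}}n\Bigr)\geqslant\frac1{2n}\sum_s\EE\,\eta_{sj}^2.
\]
Given the whole history, $g_s$ enters $A_j\cup R$ with probability $(1+\sum_{l\neq j}\eta_{sl})/n$. The chain rule, Jensen's inequality, and the Cauchy--Schwarz inequality now give
\[
D(A_j\cup R)\leqslant\sum_s\EE\,\frac{\bigl(\sum_{l\neq j}\eta_{sl}\bigr)^2}{n-1}
\leqslant\sum_{l\neq j}\sum_s\EE\,\eta_{sl}^2\leqslant2n(n-1)L.\qedhere
\]
\end{proof}

We trim each part down to a low quantile of every valuation. Quantiles of a random bundle were introduced into fair division by Babichenko, Feldman, Holzman, and Narayan \cite{BFHN}.

\begin{lemma}\label{Lsafe}
If $\delta_n(M)\leqslant c_n$, then for arbitrary monotone valuations there is a safe core satisfying condition \textup{(a)} of Lemma \ref{Lcomp}.
\end{lemma}

\begin{proof}
Let $t_i$ be the least number with $\mu(v_i\leqslant t_i)\geqslant1/(2n^2)$, and let
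\[
\mathcal D=\{A\subseteq E: v_i(A)\leqslant t_i\text{ for all }i\}.
\]
By Harris's inequality \cite{Harris}, down-sets are positively correlated under $\mu$. Hence $\mu(\mathcal D)\geqslant(2n^2)^{-n}$, and Lemma \ref{Ltrim} applies with $L\leqslant3n\ln n$.

Since $\mu(v_i<t_i)<1/(2n^2)$, with probability greater than $1/2$ we have $v_i(X_j)\geqslant t_i$ for all $i,j$. In this case (a) holds, because all parts of the core belong to $\mathcal D$.

We may assume that $\delta_n(M)>0$. Let $z$ be the probability that $A_j\cup R$ is dependent. Recording only whether a set is dependent cannot increase relative entropy, so
\[
z\ln\frac1{\delta_n(M)}\leqslant D(A_j\cup R)+\ln2\leqslant6n^3\ln n.
\]
Thus $z\leqslant1/(2n)$, and the core is safe with probability at least $1/2$. Some outcome therefore has both properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Lemma \ref{Lcomp} to the core from Lemma \ref{Lsafe}.
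\end{proof}

\section{Proof of Theorem \ref{T2}}

The following lemma is a special case of a classical fact about down-sets; see \cite{EHS}.

\begin{lemma}\label{Lperm}
If a down-set $\mathcal L$ contains exactly half of the subsets of $E$, then there is a permutation $\pi$ of $\mathcal L$ with $A\cap\pi(A)=\emptyset$ for all $A\in\mathcal L$.
\end{lemma}

\begin{proof}
For $\mathcal F\subseteq\mathcal L$, let $\mathcal U$ be the family of supersets of members of $\mathcal F$. The complements of the sets in $\mathcal U$ form the down-set $\mathcal N$ of all sets disjoint from some member of $\mathcal F$. By Harris's inequality,
\[
|\mathcal F|\leqslant|\mathcal U\cap\mathcal L|\leqslant|\mathcal U|/2=|\mathcal N|/2\leqslant|\mathcal N\cap\mathcal L|.
\]
Hall's theorem now gives $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Assume that $E=\{g_1,\ldots,g_m\}$ is nonempty, and put $v=v_1$ and $w(X)=\sum_{g_s\in X}2^s$. Call $X$ \emph{light} if $(v(X),w(X))$ is lexicographically smaller than $(v(E\setminus X),w(E\setminus X))$. The light sets form a down-set containing exactly one set from each complementary pair.

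Lemma \ref{Lperm} gives $2^{m-1}$ ordered pairs $(A,\pi(A))$, and each set occurs in at most two of them. There are fewer than $2^{m-2}$ dependent sets. Hence there are disjoint light sets $A$ and $B$ whose complements are both independent.

Enlarge $A$ to $E\setminus B$, one good at a time. At some step a light set $X$ becomes a set $X\cup\{g\}$ that is not light. Then $Y=E\setminus(X\cup\{g\})$ is light, and the sets $X\cup\{g\}\subseteq E\setminus B$ and $Y\cup\{g\}\subseteq E\setminus A$ are independent. We conclude as in \cite[Lemma 4]{ABBG}. By symmetry, assume that $v(Y)\leqslant v(X)$. Since $X$ is light,
\[
v(Y)\leqslant v(X)\leqslant v(Y\cup\{g\}).
\]
Thus the first agent's EF1 condition holds whichever of $X$ and $Y\cup\{g\}$ she receives, both for goods and for chores. Let the second agent choose between these parts.

For the second assertion, let $E=F\cup\{z\}$, where $|F|=nN$ and $z\notin F$. Declare $X$ dependent if $z\in X$ and $|X\cap F|\geqslant N$, and let $v(X)=|X\cap F|$. By the central limit theorem, $\delta_n(M)\to1/(2n)$ as $N\to\infty$. In a partition into $n$ independent sets, the part containing $z$ has value at most $N-1$. Another part then has value at least $N+1$, so EF1 fails.
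\end{proof}

\section{Proof of Theorem \ref{T3}}

We merge the goods into a small number of lots and find a safe core consisting of whole lots.

\begin{proof}[Proof of Theorem \ref{T3}]
Put $N=\lceil k^{2/3}\rceil$ and $s=N/n+\sqrt{N\ln(1/c_n)/2}$. Choose a uniformly random map $\tau\colon E\to[N]$. For each edge $f$,
\[
\PP(|\tau(f)|\leqslant s)\leqslant2^N(s/N)^k\leqslant n^{-k}\exp\bigl(O_n(k^{2/3})\bigr).
\]
Each edge meets fewer than $k\Delta$ others. If $C$ is large, the Lov\'asz local lemma \cite{EL} gives a map with $|\tau(f)|>s$ for every edge.

By Hoeffding's inequality, the subsets of $[N]$ of size at most $s$ form a structure with $\delta_n\leqslant c_n$. Apply Lemma \ref{Lsafe} to this structure and the valuations $S\mapsto v_i(\tau^{-1}(S))$. Taking preimages under $\tau$ gives a core in $E$ that satisfies (a). Each set $A_j\cup R$ has at most $s$ images, so it contains no edge. Lemma \ref{Lcomp}, applied to the individual goods, completes the proof.
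\end{proof}

\section{Proof of Theorem \ref{T4}}

We shall construct a safe core satisfying condition (b). The coloring argument uses the chains of Pluh\'ar \cite{Pluhar} and of Cherkashin and Kozik \cite{CK}. The new difficulty is that valuable goods must enter the reserve more often than others, which endangers the edges containing many of them. We compensate by spreading goods of similar values evenly among the colors.

Put $\lambda=(k/\ln k)^{1-1/n}$, so that $k\Delta\leqslant c\lambda n^k$. Implicit constants depend only on $n$, and $o(1)$ refers to $k\to\infty$. We first fix a large integer $r_0=r_0(n)$, then take $c$ small, and finally assume that $k$ is large. The remaining values of $k$ are handled by decreasing $c$ until the hypothesis forces $\Delta=0$.

\medskip\noindent\textbf{Groups and classes.}
Let the agents take turns, in cyclic order, picking a most valuable remaining good. Cut the resulting sequence into consecutive \emph{groups} $G_{r_0},G_{r_0+1},\ldots$, with
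\[
|G_r|=h_r^{2n+6},\qquad h_r=2^r.
\]
To make the sizes fit, we add isolated goods of value zero beforehand. Deleting them at the end preserves EF1.

The whole group $G_{r_0}$ goes into the reserve. Put $E'=E\setminus G_{r_0}$, and replace each edge by a subset of size $k-|G_{r_0}|$ lying in $E'$. This strengthens the constraints and affects $c$ by a constant factor. After renaming $k$, we may assume that all edges lie in $E'$.

For $r>r_0$, let $V_{ir}=\max_{g\in G_r}v_i(g)$. Divide $\prod_i[0,V_{ir}]$ into $h_r^n$ boxes by cutting each side into $h_r$ equal parts. List the goods of $G_r$ box by box, according to their value vectors, and cut the list into \emph{classes} of size $b_r=h_r^{n+4}$. At most $h_r^n$ classes involve more than one box. Let $\rho_i(g)\geqslant0$ be the excess of $v_i(g)$ over the least $v_i$-value in the class of $g$. Then
\begin{equation}\label{eq:var}
\sum_{g\in G_r}\rho_i(g)^2\leqslant|G_r|(V_{ir}/h_r)^2+h_r^nb_rV_{ir}^2=2h_r^{2n+4}V_{ir}^2.
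\end{equation}

Put $\gamma_r=h_r^{-n-7/2}$ and $\varepsilon_r=\gamma_r+1/k$. Note that $\gamma_rb_r=\sqrt{h_r}$, so $(\ln b_r)/b_r=O(\gamma_r)$. For an edge $f$, define
\[
\gamma(f)=\sum_r\gamma_r|f\cap G_r|,\qquad q(f)=\sum_{\text{classes }B}\frac{|f\cap B|^2}{|B|}.
\]
If $G_t$ is the first group met by $f$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\gamma(f)^2\leqslant q(f)\sum_{r\geqslant t}\gamma_r^2|G_r|\leqslant2^{1-t}q(f).
\end{equation}

\medskip\noindent\textbf{Random positions.}
For each class, of size $b$ say, divide a separate copy of $[0,1]$ into $b$ equal \emph{slots}. Assign the goods of the class to its slots by a uniformly random bijection, and choose $U_g$ uniformly in the slot of $g$. The bijections and the offsets within slots are all independent. A good $g\in G_r$ is \emph{reserved} if $U_g>1-\varepsilon_r$. Otherwise it has the \emph{position} $x_g=U_g/(1-\varepsilon_r)$. An edge \emph{lies in} an interval $J\subseteq[0,1]$ if all its unreserved goods have positions in $J$.

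\begin{lemma}\label{Lprob}
The following bounds hold, also after conditioning on the values $U_g$ for a set $F$ of at most $n$ goods.
\begin{enumerate}
\item Let $f_1,\ldots,f_\ell$ be edges, with $\ell\leqslant n$, and let $J_1,\ldots,J_\ell$ be intervals of length at least $1/(2n)$ with disjoint interiors. The probability that every $f_j$ lies in $J_j$ is at most
\[
\exp\Bigl(O\Bigl(1+\sum_j\gamma(f_j)\Bigr)\Bigr)\prod_j|J_j|^k.
\]
\item If $1/(2n)\leqslant|J|\leqslant3/5$, then an edge $f$ lies in $J$ with probability $O(e^{-q(f)/5}|J|^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a class $B\subseteq G_r$. It has $b\geqslant b_r-n$ \emph{free} slots, meaning slots not occupied by $F$. Put $I_0=(1-\varepsilon_r,1]$ and $I_j=(1-\varepsilon_r)J_j$, and let $\sigma_j$ count the free slots meeting the interior of $I_j$. Then
\[
\sigma_0/b\leqslant2\varepsilon_r,\qquad \sigma_j/b\leqslant|J_j|(1+O(\gamma_r))\quad(j\geqslant1),\qquad\sum_j\sigma_j\leqslant b+2n+2.
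\]
Specify $s$ goods of $B\setminus F$ and one interval for each, with $s_j$ goods assigned to $I_j$. The probability that all the values $U_g$ fall as specified is at most $\prod_j(\sigma_j)_{s_j}/(b)_s$, where $(b)_s$ is the falling factorial. We claim that
\begin{equation}\label{eq:fall}
\frac{\prod_j(\sigma_j)_{s_j}}{(b)_s}\leqslant e^{O(\gamma_rs)}\prod_j(\sigma_j/b)^{s_j}.
\end{equation}
We may assume that $s_j\leqslant\sigma_j$. Sort the $s$ fractions $t/\sigma_j$, for $0\leqslant t<s_j$, as $\varphi_0\leqslant\cdots\leqslant\varphi_{s-1}$. For $y\in[0,1]$, at most $\sum_j(y\sigma_j+1)\leqslant yb+3n+3$ of them are at most $y$. Hence $\varphi_t\geqslant(t-3n-2)/b$, and
\[
\prod_{t<s}\frac{1-\varphi_t}{1-t/b}\leqslant\prod_{t<s}\Bigl(1+\frac{3n+2}{b-t}\Bigr)\leqslant\exp\Bigl(O\Bigl(\frac{s\ln b}b\Bigr)\Bigr).
\]
The last step holds because the average of $1/(b-t)$ over $t<s$ is at most its average over $t<b$. This proves \eqref{eq:fall}.

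Multiply \eqref{eq:fall} over the classes and sum over the choices of reserved goods. A good of $G_r\setminus F$ that belongs only to $f_j$ contributes a factor of at most $|J_j|e^{O(\varepsilon_r)}$. A good that belongs to several of the edges must almost surely be reserved. It contributes $O(\varepsilon_r)\leqslant(2n)^{-n}$, which is at most the product of the corresponding lengths. Ignoring the goods of $F$ costs a constant factor. Since $\sum_r\varepsilon_r|f\cap G_r|=\gamma(f)+1$, we obtain (1).

For (2), let $\sigma$ count the free slots meeting $I_0\cup(1-\varepsilon_r)J$. Then $\sigma/b\leqslant|J|(1+O(\varepsilon_r))\leqslant2/3$. With $s=|(f\setminus F)\cap B|$, the class contributes at most
\[
\frac{(\sigma)_s}{(b)_s}\leqslant\Bigl(\frac\sigma b\Bigr)^s\exp\Bigl(-\frac{s(s-1)}{4b}\Bigr),
\]
because $(1-t/\sigma)/(1-t/b)\leqslant1-t/(2b)$. The product over the classes is at most $|J|^k\exp(O(1+\gamma(f))-q(f)/4)$. Finally, $\gamma(f)\leqslant\sqrt{q(f)}$ by \eqref{eq:cs}.
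\end{proof}

We need a form of the local lemma for this probability space. It combines the arguments of \cite{ES,HSS,LS}. An event \emph{involves} a set $S$ of goods if it is determined by $(U_g)_{g\in S}$.

\begin{lemma}\label{Llll}
Consider finitely many bad events, each involving a specified set of at most $K$ goods. Suppose that, for all $g$ and $u$, the probabilities given $U_g=u$ of the bad events involving $g$ sum to at most $w\leqslant1/(16K)$. Then the event $\mathcal G$ that no bad event occurs has positive probability. Moreover, $\PP(Q\mid\mathcal G)\leqslant e^{8ws}\PP(Q)$ for every event $Q$ involving $s$ goods.
\end{lemma}

\begin{proof}
Split every event into \emph{atoms} according to the slots of its goods. Call two atoms adjacent if they share a good or a slot. The bad atoms using a given good have total probability at most $w$. The same holds for a given slot, by averaging over its occupant.

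Let $Q$ be an atom and let $\mathcal C$ be a collection of atoms not adjacent to it. Starting from a random outcome, move the goods of $Q$ to their prescribed slots by successive transpositions, and resample their offsets subject to $Q$. This produces the law conditioned on $Q$, and every atom of $\mathcal C$ that occurred still occurs. Consequently, conditioning on the avoidance of $\mathcal C$ does not increase the probability of $Q$.

For a bad atom $A$, put $y_A=2\PP(A)$. An atom $Q$ on $s$ goods satisfies $\prod_{A\sim Q}(1-y_A)\geqslant e^{-8ws}$, which is at least $1/2$ if $s\leqslant K$. The lopsided local lemma \cite{ES,LS} therefore applies. It gives $\PP(\mathcal G)>0$, and shows that a bad atom $A$ has probability at most $y_A$ given the avoidance of any collection of other bad atoms. Condition first on avoiding the bad atoms not adjacent to $Q$, and then on avoiding the adjacent ones. This yields $\PP(Q\mid\mathcal G)\leqslant\PP(Q)\prod_{A\sim Q}(1-y_A)^{-1}$. For a general event, sum over its atoms.
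\end{proof}

\medskip\noindent\textbf{Bad events.}
Put $p=3\ln k/k$, so that $\lambda p=o(1)$ and $\lambda^np^{n-1}=3^{n-1}$. Call an edge \emph{crowded} if $q(f)>(\ln k)^{3/2}$. Let $W$ be the union of the groups $G_r$ with $r>r_0$ and $2^{r-1}\leqslant(\ln k)^{3/2}$, so that $|W|\leqslant k^{o(1)}$. By \eqref{eq:cs}, an edge that is not crowded has $\gamma(f)\leqslant(\ln k)^{3/4}$, and it has $\gamma(f)\leqslant1$ if it also avoids $W$.

An edge is \emph{short} if it lies in some interval of length $1/n-p$, or if it is crowded and lies in some interval of length $1/n+np$. In either case, the interval is contained in one of $O(k)$ fixed intervals that are longer by $1/k$. Lemma \ref{Lprob}(2) gives
\begin{equation}\label{eq:short}
\PP(f\text{ is short}\mid U_g=u)=O(k^{-5}n^{-k}).
\end{equation}

For $1\leqslant\ell\leqslant n$, an \emph{$\ell$-chain} consists of edges $f_1,\ldots,f_\ell$, none of them crowded, and distinct \emph{links} $g_j\in f_j\cap f_{j+1}$ for $1\leqslant j<\ell$. It is \emph{tight} if its links are unreserved and the following two conditions hold for some integer $0\leqslant t\leqslant n-\ell$:
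\begin{itemize}
\item each position $z_j=x_{g_j}$ is within $np$ of $(t+j)/n$;
\item each $f_j$ lies in $[z_{j-1},z_j]$, where $z_0=t/n$ and $z_\ell=(t+\ell)/n$.
\end{itemize}

The lengths of these intervals have product at most $n^{-\ell}$. Any $n$ of the variables $U_g$ have bounded joint density, also after conditioning on one of them. Condition on the links and apply Lemma \ref{Lprob}(1). Given $U_g=u$, a chain avoiding $W$ is then tight with probability $O(p^{\ell-1}n^{-\ell k})$ if $g$ is not a link, and $O(p^{\ell-2}n^{-\ell k})$ if it is. A good belongs to $O(\Delta(k\Delta)^{\ell-1})$ chains of length $\ell$, and is a link of $O(\Delta^2(k\Delta)^{\ell-2})$ of them. Since $pk\geqslant1$, summing over the $\ell$-chains that contain $g$ and avoid $W$ gives
\begin{equation}\label{eq:chain}
\sum\PP(\text{the chain is tight}\mid U_g=u)=O(c\lambda^\ell p^{\ell-1}/k).
\end{equation}
For chains meeting $W$, the same estimate holds with an extra factor $k^{o(1)}$.

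Our bad events are that an edge is short, and that an $n$-chain avoiding $W$ is tight. By \eqref{eq:short} and \eqref{eq:chain}, Lemma \ref{Llll} applies with $K=nk$ and $w=1/(32nk)$. Let $\mathcal G$ be the event that no bad event occurs.

Let $Z$ be the set of unreserved goods that belong to a tight chain avoiding $W$ and have position within $np$ of a multiple of $1/n$. The right side of \eqref{eq:chain} is $O(\lambda/k)$ for every $\ell$. Integrating over $u$ and using Lemma \ref{Llll}, we get
\[
\PP(g\in Z\mid\mathcal G)=O(p\lambda/k)=o(1/k).
\]
Likewise, given $\mathcal G$, the expected number of tight chains meeting $W$ is at most $k^{o(1)}\lambda/k=o(1)$. By Markov's inequality, with conditional probability $1-o(1)$,
\begin{equation}\label{eq:good}
\text{no tight chain meets }W,\qquad\text{and}\qquad v_i(Z)\leqslant\frac{v_i(E')}{2nk}\ \text{ for all }i.
\end{equation}

Give each unreserved good the \emph{default color} $d(g)=\lceil nx_g\rceil$, which almost surely belongs to $[n]$. Let $D_1,\ldots,D_n$ be the default color classes.

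\begin{lemma}\label{Lcol}
If $\mathcal G$ and \eqref{eq:good} hold, then there is a safe core with $A_j\subseteq D_j\cup Z$ for all $j$.
\end{lemma}

\begin{proof}
For each edge, draw an arc from its leftmost to its rightmost unreserved good. No edge is short, so all arcs are longer than $1/n-p$. Call a directed path with $\ell$ arcs, where $1\leqslant\ell\leqslant n$, \emph{compressed} if its positions belong to $[t/n,(t+\ell)/n]$ for some integer $0\leqslant t\leqslant n-\ell$. The successive vertices of such a path are within $np$ of $t/n,\ldots,(t+\ell)/n$. Its arcs are shorter than $1/n+np$, so their edges are not crowded. These edges therefore form a tight chain, which avoids $W$, and both ends of the path belong to $Z$. In particular, there is no path with $n$ arcs, since it would give a tight $n$-chain.

Let $\beta(g)\leqslant n-1$ be the largest number of arcs in a path starting at $g$, and put $d'(g)=\min\{d(g),n-\beta(g)\}$. Define $\kappa(g)$ as the maximum of $d'(u)+\ell$ over all paths with $\ell\geqslant0$ arcs from a good $u$ to $g$. Then $\kappa$ takes values in $[n]$ and increases strictly along arcs. Every edge meets two of the sets $A_j=\kappa^{-1}(j)$, so these sets form a safe core.

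If $\kappa(g)>d(g)$, then some path from a good $u$ to $g$ has at least $d(g)-d(u)+1$ arcs. If $\kappa(g)<d(g)$, then some path starting at $g$ has at least $n-d(g)+1$ arcs. In both cases the path is compressed, so $g\in Z$.
\end{proof}

It remains to bound the values of the default classes. Let $T_i$ be a set of $n$ goods that are most valuable for agent $i$. By the picking order, we can choose $T_i\subseteq G_{r_0}$.

\begin{lemma}\label{Lval}
Given $\mathcal G$, with probability at least $1/2$ we have
\[
nv_i(D_j)\leqslant v_i(E\setminus T_i)-\frac{v_i(E')}{2k}\qquad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
Fix $i$, $j$, and $r>r_0$. For $g\in G_r$, let $\xi_g$ indicate that the slot of $g$ meets $(1-\varepsilon_r)[(j-1)/n,j/n]$. Every class of $G_r$ has the same number $\sigma$ of such slots, and
\[
\alpha:=e^{8w}\frac{\sigma}{b_r}\leqslant e^{1/(8k)}\Bigl(\frac{1-\varepsilon_r}n+\frac2{b_r}\Bigr)\leqslant\frac{1-\varepsilon_r/2}n.
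\]
By Lemma \ref{Llll}, $\EE(\prod_{g\in S}\xi_g\mid\mathcal G)\leqslant\alpha^{|S|}$ for every $S\subseteq G_r$. Now expand the factors $e^{\theta\xi_g}=1+(e^\theta-1)\xi_g$, for $\theta\geqslant0$, as in \cite{PS}. This shows that the conditional exponential moments of $\sum_g\rho_i(g)\xi_g$ are at most those for independent Bernoulli variables of mean $\alpha$. By Hoeffding's bound and \eqref{eq:var}, this sum exceeds $\alpha\sum_g\rho_i(g)+rh_r^{n+2}V_{ir}$ with conditional probability at most $e^{-r^2}$.

The function $v_i-\rho_i$ is constant on each class, and each class has at most $\alpha b_r$ goods with $\xi_g=1$. Hence, with conditional probability at least $1-n^2\sum_{r>r_0}e^{-r^2}\geqslant1/2$,
\begin{equation}\label{eq:group}
nv_i(D_j\cap G_r)\leqslant\Bigl(1-\frac{\gamma_r}2-\frac1{2k}\Bigr)v_i(G_r)+nrh_r^{n+2}V_{ir}
\end{equation}
for all $i$, $j$, and $r>r_0$.

Agent $i$ picked at least $\lfloor|G_{r-1}|/n\rfloor$ goods of $G_{r-1}$, each worth at least $V_{ir}$ to her. Since $\gamma_{r-1}|G_{r-1}|=h_{r-1}^{n+5/2}$ and $r_0$ is large,
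\[
nrh_r^{n+2}V_{ir}\leqslant\frac{\gamma_{r-1}}2\bigl(\lfloor|G_{r-1}|/n\rfloor-n\bigr)V_{ir}\leqslant\frac{\gamma_{r-1}}2\,v_i(G_{r-1}\setminus T_i).
\]
Thus the error in each group is covered by the preceding group. Summing \eqref{eq:group} gives
\[
nv_i(D_j)\leqslant\Bigl(1-\frac1{2k}\Bigr)v_i(E')+v_i(G_{r_0}\setminus T_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Choose an outcome in $\mathcal G$ that satisfies \eqref{eq:good} and the conclusion of Lemma \ref{Lval}. The safe core from Lemma \ref{Lcol} satisfies
\[
nv_i(A_j)\leqslant nv_i(D_j)+nv_i(Z)\leqslant v_i(E\setminus T_i)
\]
for all $i,j$. By the choice of $T_i$, this is condition (b) of Lemma \ref{Lcomp}.
\end{proof}

\section{Final remarks}

The supremum of the admissible constants in Problem \ref{P1} lies between $n^{-12n^4}$ and $1/(2n)$, and it equals the upper bound for $n=2$. We have not tried to optimize the lower bound. Our method seems to require an exponential loss, since every part must be able to receive the entire reserve.

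\begin{problem}
Does $\delta_n(M)<1/(2n)$ guarantee an EF1 partition into $n$ independent sets for arbitrary monotone valuations? If not, does $\delta_n(M)\leqslant n^{-C}$ suffice for some absolute constant $C$?
\end{problem}

Theorem \ref{T1} makes no distinction between additive and monotone valuations, but our local bounds do. We do not know whether this difference is real.

\begin{problem}
Does Theorem \ref{T4} hold for monotone valuations?
\end{problem}

\end{document}
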